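# Balancing gain and cost on the integer lattice when the costs come late

Claude

*Autonomous unpublished manuscript*

**Abstract.** In team formation one maximizes a monotone submodular gain $g$ minus a linear cost $c$, under a cardinality constraint on the integer lattice. Existing algorithms need the costs while they can still evaluate the gain. We ask what can be achieved from a summary of the gain when the costs are quoted later. For $n$ elements and budget $k$, we prove that the best $\gamma$ for which a polynomial-size summary guarantees $\mathbb E[g(\boldsymbol x)-c(\boldsymbol x)]\ge\gamma g(\boldsymbol x^*)-c(\boldsymbol x^*)$ is $1/\min\{k,n^{1/4}\}$, up to logarithmic factors. Polylogarithmically many bits per element suffice, and $2^{n^{o(1)}}$ bits do not improve the exponent. Estimating the gain from a polynomial-size summary is known to lose a factor of about $n^{1/3}$, so choosing a team is strictly easier than valuing one. If the summary must be built from polynomially many value queries alone, the optimal exponent is $1/3$, and a one-pass streaming algorithm attains it. Earlier methods give exponent $1/2$. The algorithms also cover $\alpha$-weakly submodular gains.

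**Keywords:** Integer lattice; Streaming algorithm; Bicriteria ratio; Sketching; Cardinality constraint

## 1. Introduction

An employer who forms a team weighs what its members can do together against what they must be paid. Nikolakaki, Ene and Terzi [1] model this as maximizing $g-c$, where $g$ is monotone submodular and $c$ is nonnegative and linear. Since the objective can be negative, performance is measured by a bicriteria ratio: an algorithm with ratio $(\gamma,1)$ earns at least $\gamma g(\boldsymbol x^*)-c(\boldsymbol x^*)$, where $\boldsymbol x^*$ is an optimal solution. Sviridenko, Vondrák and Ward [2] obtained $\gamma=1-1/\mathrm e$ offline. Kazemi et al. [3] obtained $\gamma\approx0.382$ in one pass over a stream.

When several workers of the same kind are available, a team is a vector on the integer lattice. Soma and Yoshida [4] developed threshold algorithms for this domain. Ene and Nguyen [5] reduced functions with diminishing returns to set functions by grouping copies geometrically. Kuhnle et al. [6] studied lattice functions whose returns diminish only up to a factor $\alpha$. Tan [7] brought these lines together by considering streaming algorithms for the problem

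$$
\text{maximize } g(\boldsymbol x)-c(\boldsymbol x)\qquad\text{s.t.}\quad \boldsymbol x\in\mathbb N^E,\quad \boldsymbol x\le\boldsymbol b,\quad \boldsymbol x(E)\le k, \tag{1}
$$

where $|E|=n$ and $g$ is submodular or $\alpha$-weakly submodular.

The streaming algorithms of [1, 3, 7] compare the marginal gain of an arriving element with its cost. In a labor market, however, candidates may be assessed long before their wages and availability are known. We therefore split problem (1) into two stages. An *encoder* examines $g$ and writes a summary. Later a *decoder* receives $c$ and chooses a team from the summary, with no further access to $g$.

The known approach is to store an estimate $\tilde g$ with $\gamma g\le\tilde g\le g$ and to maximize $\tilde g-c$, which gives ratio $(\gamma,1)$. For set functions, Goemans et al. [8] compute such an estimate with $\gamma=\Omega(1/(\sqrt n\log n))$. No estimate obtained from polynomially many value queries is substantially better [8, 9]. Even with unlimited computation, the construction of Balcan and Harvey [10] limits polynomial-size estimates to about $\gamma=n^{-1/3}$; see also Badanidiyuru et al. [11].

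Two other lines of work are related. Kleinberg and Raghu [12] and Sekar, Vojnović and Yun [13] select teams from individual test scores, for special classes of gains. Balkanski, Rubinstein and Singer [14] found the exponent $1/4$ for maximizing a submodular function from random samples. In their model the optimization problem is fixed and the information is not chosen by the algorithm. In ours the opposite holds, and their bounds do not transfer.

We show that both barriers to estimation can be bypassed, and we determine the optimal ratios. The table gives the best possible $\gamma$ for every fixed $\alpha$, up to factors polylogarithmic in $nk$.

| Restriction on the encoder | Optimal $\gamma$ | Theorems |
|---|---|---|
| Summary of polynomial size | $1/\min\{k,n^{1/4}\}$ | 1 and 3 |
| Polynomially many value queries | $1/\min\{k,n^{1/3}\}$ | 2 and 4 |
| One pass, polynomially many queries, $s\ge\operatorname{polylog}(nk)$ stored elements | $1/\min\{k,\max\{n^{1/3},\sqrt{n/s}\}\}$ | 2 and 4 |

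The first row is our main result. Each element receives a label of polylogarithmic length, one summary serves all cost functions, and the decoder runs in polynomial time. The encoder uses exhaustive search, and the second row shows that polynomially many queries cannot replace it. However, if the encoder may sample the distribution of future costs, it reaches the same ratio in polynomial time for almost all of them.

The main algorithm packs the ground set with large parts whose random samples have little value. It then scores each element against samples from a few random parts. Pruning against a random sample goes back to Kumar et al. [15]; sampling through the packing is what lowers the exponent to $1/4$. The decoder often does not know the value of its choice, and it covers this risk with a profit that it can certify. The matching lower bound applies the expander construction of [10] to a new base function, which hides one useful element inside a large set of small value.

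Section 2 gives the definitions and basic inequalities. Section 3 presents the algorithms and proves that they are optimal. Section 4 concludes.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\boldsymbol x(E)=\sum_e\boldsymbol x(e)$. The unit vector of $e$ is $\chi_e$, and $\vee$ denotes the coordinatewise maximum. We may assume that $1\le\boldsymbol b(e)\le k$ for all $e$. The gain $g$ is defined on the box $\boldsymbol 0\le\boldsymbol x\le\boldsymbol b$, is monotone, and satisfies $g(\boldsymbol 0)=0$. Put $g(\boldsymbol y\mid\boldsymbol x)=g(\boldsymbol x+\boldsymbol y)-g(\boldsymbol x)$, and similarly $f(Y\mid X)=f(X\cup Y)-f(X)$ for set functions. Logarithms have base 2.

**Definition 1.** For $0<\alpha\le1$, the gain $g$ is *$\alpha$-weakly submodular* if
$$\alpha\, g(\chi_e\mid\boldsymbol y)\le g(\chi_e\mid\boldsymbol x)\qquad\text{whenever }\boldsymbol x\le\boldsymbol y\le\boldsymbol b\text{ and }\boldsymbol x(e)=\boldsymbol y(e)<\boldsymbol b(e).$$

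The definition in [6, 7] also demands this inequality when $\boldsymbol x(e)<\boldsymbol y(e)$, so our class contains theirs. With $\alpha=1$ it contains all monotone normalized lattice submodular functions, including those without diminishing returns.

**Definition 2.** A *scheme* consists of an encoder and a decoder, both of which know $E,\boldsymbol b,k,\alpha$. The encoder has a value oracle for $g$ and outputs a bit string, the *summary*. The decoder receives the summary and a nonnegative linear cost $c$, and outputs a random feasible vector $\boldsymbol x$. For $0<\gamma\le 1$, the summary is *$\gamma$-good for $c$* if
$$\mathbb E[g(\boldsymbol x)-c(\boldsymbol x)]\ge\gamma g(\boldsymbol z)-c(\boldsymbol z)\qquad\text{for every feasible }\boldsymbol z. \tag{2}$$
The expectation is over the decoder's coins. The scheme has *ratio $(\gamma,1)$* if, for each $g$ and $c$, its summary is $\gamma$-good for $c$ with probability at least $1/2$.

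Our algorithms achieve more than this definition asks. Our lower bounds hold even if (2) is required only for one optimal solution $\boldsymbol z=\boldsymbol x^*$.

We now pass to a set function. A *bundle* is a pair $u=(e,l)$, where $l$ is either $\boldsymbol b(e)$ or one of $1,2,4,\dots$ below $\boldsymbol b(e)$. Its size is $\ell(u)=l$ and its cost is $c(u)=c(l\chi_e)$. Sizes and costs extend additively to sets. Let $U$ be the set of bundles, and for $X\subseteq U$ put
$$\boldsymbol x_X=\bigvee_{(e,l)\in X}l\chi_e,\qquad f(X)=g(\boldsymbol x_X).$$
If $\ell(X)\le k$, then $\boldsymbol x_X$ is feasible and its profit $g(\boldsymbol x_X)-c(\boldsymbol x_X)$ is at least $f(X)-c(X)$.

Let $N$ be the least power of two that is at least $\max\{16,n(\lceil\log k\rceil+1)\}$, and let $\Lambda=\log N$. Then $|U|\le N$ and $\Lambda^2\le N$. Let $\hat f(u)$ be $f(u)$ rounded up to an integer power of two, with $\hat f(u)=0$ if $f(u)=0$. When counting bits, we assume that the exponent of $\hat f(u)$ fits in $O(\Lambda)$ bits. This holds whenever the values of $g$ have polynomially many digits.

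**Lemma 1.** For $X\subseteq Y\subseteq U$ and $u\in U$,
$$\alpha f(u\mid Y)\le f(u\mid X). \tag{3}$$
For each feasible $\boldsymbol z$ there is $Z\subseteq U$ with $f(Z)\ge g(\boldsymbol z)$, $c(Z)\le2c(\boldsymbol z)$, $\ell(Z)\le2k$ and $|Z|\le k$.

*Proof.* Let $u=(e,l)$. Then
$$f(u\mid Y)=\sum_{j=\boldsymbol x_Y(e)}^{l-1}g(\chi_e\mid\boldsymbol x_Y\vee j\chi_e).$$
By Definition 1, each term is at most $\alpha^{-1}$ times the term with the same $j$ in the corresponding sum for $X$. The other terms of that sum are nonnegative. This proves (3). To obtain $Z$, round each positive $\boldsymbol z(e)$ up to the nearest bundle size. This at most doubles it. ∎

Fix an order on $U$, and let $X^{<u}$ be the set of members of $X$ that precede $u$. A *$p$-sample* of a set keeps each member independently with probability $p$. The parameter $K$ will be a power of two with $4\le K\le N$. We write $F(A)$ for the expected $f$-value of a $(1/K)$-sample of $A$. The function $F$ is monotone.

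**Lemma 2.**

(a) $f(\bigcup_jX_j)\le\alpha^{-1}\sum_jf(X_j)$.

(b) If $W_u\subseteq W$ for all $u\in T$, then $f(T)\le f(W)+\alpha^{-1}\sum_{u\in T}f(u\mid W_u)$.

(c) If a random set $X\subseteq A$ contains each member of $A$ with probability at least $p$, then $\mathbb Ef(X)\ge\alpha pf(A)$.

(d) If $V$ is a $p$-sample of $A$, then $\mathbb Ef(V)=p\sum_{u\in A}\mathbb Ef(u\mid V^{<u})$.

(e) If $|A|=Km$ and $X$ is a uniform $m$-subset of $A$, then $\mathbb Ef(X)\ge\alpha F(A)/2$.

*Proof.* For (a), add the sets $X_j$ in turn, one bundle at a time, and apply (3). For (b), add $T$ to $W$ in the same way. For (c), take expectations in
$$f(X)=\sum_{u\in X}f(u\mid X^{<u})\ge\alpha\sum_{u\in X}f(u\mid A^{<u}).$$
The same telescoping sum gives (d), since the event $u\in V$ is independent of $V^{<u}$.

For (e), order $A$ at random and cut it into $K$ blocks of length $m$. Let $j$ be an independent binomial variable with parameters $|A|$ and $1/K$. The first $j$ bundles form a $(1/K)$-sample, and they lie in the first $\lceil j/m\rceil$ blocks. Each block is distributed as $X$, and $\mathbb E\lceil j/m\rceil\le2$. Now apply (a). ∎

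## 3. Bicriteria Algorithms for Late Costs

We first give a decoder that chooses a team from shortlists. We then give two encoders whose summaries produce such shortlists. Finally we show that both are optimal.

### 3.1. Maximizing $G-C$ from shortlists

A *scale* is a number $r=2^j$ with $j\in\mathbb Z$. Let
$$U_r=\{u\in U: r/N<\hat f(u)\le r\},\qquad \mathcal M=\{K,2K,4K,\dots,N\}.$$
Each bundle belongs to at most $\Lambda$ sets $U_r$, and $|\mathcal M|\le\Lambda$. For a scale $r$ and $m\in\mathcal M$, we always write
$$w=Kr/m.$$

**Definition 3.** A *shortlist* of $S\subseteq U_r$ for the pair $(r,m)$ is a set $A\subseteq S$ with $|A|\le Km$. It is *full* if $|A|=Km$. For $0<\beta\le\alpha$, it is *$\beta$-valid* if one of the following holds:

- $A$ is full, and a uniform $m$-subset $X$ of $A$ has $\mathbb Ef(X)\ge\beta r$;
- $A$ is not full, and $f(T)\le\beta^{-1}(Kr+w|T|)$ for every $T\subseteq S\setminus A$.

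Thus a full shortlist certifies a gain. A shortlist that is not full certifies that little has been omitted, but says nothing about its own value.

Given the cost $c$, the decoder forms the price classes
$$\rho_r(u)=\max\Big\{\frac{8c(u)}{\beta r},\frac{\ell(u)}k,\frac1N\Big\},\qquad S_{r,m}=\Big\{u\in U_r:\frac1{2m}<\rho_r(u)\le\frac1m\Big\}.$$
Any set of at most $m$ bundles from $S_{r,m}$ has size at most $k$ and cost at most $\beta r/8$. The summary will contain all values $\hat f(u)$ and will determine a shortlist $A_{r,m}$ of $S_{r,m}$.

> **Algorithm 1: Decoder**
>
> **Input:** the summary and the cost $c$. **Output:** a feasible vector.
>
> 1. If no bundle has $\hat f(u)>4c(u)$, return $\boldsymbol 0$. Otherwise let $u_0$ maximize $\hat f$ among such bundles. Set $X_1\leftarrow\{u_0\}$ and $r\leftarrow\hat f(u_0)$.
> 2. While $A_{r,m}$ is full for some $m\in\mathcal M$, let $X_1$ be a uniform $m$-subset of that shortlist, and set $r\leftarrow2r$.
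> 3. Choose $m\in\mathcal M$ uniformly. Let $X_2$ be a uniform subset of $A_{r,m}$ with $\min\{m,|A_{r,m}|\}$ members.
> 4. Return $\boldsymbol x_{X_1}$ or $\boldsymbol x_{X_2}$, each with probability $1/2$.

At most $N\Lambda$ scales have $U_r\ne\emptyset$, so the loop ends after at most $N\Lambda$ rounds.

**Lemma 3.** If the shortlists used by Algorithm 1 are $\beta$-valid, then the summary is $\gamma$-good for $c$, with $\gamma=\alpha\beta^2/(42K\Lambda)$.

*Proof.* Fix a feasible $\boldsymbol z$, and take $Z$ from Lemma 1. If Step 1 returns $\boldsymbol 0$, then Lemma 2(a) gives $g(\boldsymbol z)\le4c(Z)/\alpha\le8c(\boldsymbol z)/\alpha$, and (2) follows.

Otherwise let $r$ be the final scale, and let $\Pi$ be the expected profit of the output. If the loop never ran, then $f(X_1)-c(X_1)\ge r/2-r/4$. If it ran, then $X_1$ came from a full shortlist at scale $r/2$, so $\mathbb E[f(X_1)-c(X_1)]\ge(\beta-\beta/8)r/2$. In both cases $X_1$ earns at least $\beta r/4$ in expectation.

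Put $\Sigma=\sum_mf(A_{r,m})$. Lemma 2(c) gives $\mathbb Ef(X_2)\ge\alpha\Sigma/(K\Lambda)$, and $c(X_2)\le\beta r/8$ always. Hence $2\Pi\ge\beta r/8+\alpha\Sigma/(K\Lambda)$, and in particular
$$r\le16\Pi/\beta,\qquad\Sigma\le2K\Lambda\Pi/\alpha. \tag{4}$$

Next we bound $f(Z)$. Write $\rho=\rho_r$ and extend it additively to sets. A bundle $u$ that lies in no class $S_{r,m}$ satisfies $f(u)\le Kr\rho(u)$, for one of three reasons:

- $\hat f(u)>r\ge\hat f(u_0)$, so that $f(u)\le4c(u)\le r\rho(u)$;
- $\hat f(u)\le r/N\le r\rho(u)$;
- $u\in U_r$ and $\rho(u)>1/K$.

Let $T_m=(Z\cap S_{r,m})\setminus A_{r,m}$. No shortlist at scale $r$ is full, and $|T_m|/m\le2\rho(T_m)$. So
$$f(T_m)\le\beta^{-1}Kr\,(1+2\rho(T_m)).$$
Cover $Z$ by the sets $A_{r,m}$, the sets $T_m$ and the remaining singletons. Lemma 2(a) gives
$$\alpha f(Z)\le\Sigma+\beta^{-1}Kr\,(\Lambda+2\rho(Z)).$$
By Lemma 1, $\rho(Z)\le16c(\boldsymbol z)/(\beta r)+3$. Using (4), $\Lambda\ge4$ and $\beta\le\alpha$, we obtain
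$$\alpha g(\boldsymbol z)\le\frac{2K\Lambda}{\alpha}\Pi+\frac{16K(\Lambda+6)}{\beta^2}\Pi+\frac{32K}{\beta^2}c(\boldsymbol z)\le\frac{42K\Lambda}{\beta^2}\big(\Pi+c(\boldsymbol z)\big).$$
This is (2). ∎

For small $k$, the values $\hat f(u)$ alone suffice. Return the bundle that maximizes $\hat f(u)/2-c(u)$, or $\boldsymbol 0$ if this maximum is negative. The resulting profit $\Pi\ge0$ satisfies $f(u)\le2(\Pi+c(u))$ for all $u$. Therefore $\alpha g(\boldsymbol z)\le2k\Pi+4c(\boldsymbol z)$, and the ratio is $(\alpha/(4k),1)$.

### 3.2. An optimal summary for $\alpha G-C$

Let $K$ be the least power of two with $K\ge\max\{4,N^{1/4}\}$. Then $K\le2N^{1/4}$.

The encoder treats each pair $(r,m)$ with $U_r\neq\emptyset$ separately. It maintains a partition of $U_r$ into *parts* $P_1,P_2,\dots$ and a *remainder* $R$. Initially $R=U_r$.

When $m\le K^2$, we associate independent random sets $W_1,W_2,\dots$ with the parts. With probability $m/K^2$, the set $W_j$ is a $(1/K)$-sample of $P_j$. Otherwise it is empty. The *score* of $u\in P_j$ is
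$$v_u=\mathbb Ef(u\mid W_1\cup\dots\cup W_{j-1}).$$
Later parts do not change this score. Parts are created by the following test, which allows approximate expectations.

> **Algorithm 2: Testing a subset of the remainder**
>
> **Input:** a pair $(r,m)$ and a set $B\subseteq R$ with $|B|=Km/2$.
>
> 1. For $u\in B$ let $y_u=\mathbb Ef(u\mid V^{<u})$, where $V$ is a $(1/K)$-sample of $B$. Compute $\tilde y_u\in[y_u,y_u+r/m]$.
> 2. If $\sum_{u\in B}\tilde y_u>2Kr$, accept $B$ and stop.
> 3. Remove $P=\{u\in B:\tilde y_u\le2w\}$ from $R$, and make it the next part.
> 4. If $m>K^2$, declare all of $P$ inactive. Otherwise compute $\tilde v_u\in[v_u,v_u+w]$ for each $u\in P$. Declare $u$ *active* if $\tilde v_u>2w$, and *inactive* if not.

For each bundle $u$, the summary records $\hat f(u)$. For each pair $(r,m)$ with $u\in U_r$, it also records either that $u\in R$, or the number of its part and its activity bit. This takes $O(\Lambda^3)$ bits per bundle.

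The shortlist $A$ of a set $S\subseteq U_r$ is formed as follows. Take all of $S\cap R$. From each part, take the first $m$ active members of $S$, or all of them if there are fewer. If more than $Km$ bundles have been taken, keep only the first $Km$.

If $|A\cap R|\ge Km/2$, we call the set of the first $Km/2$ members of $A\cap R$ the *witness* of $A$.

**Lemma 4.** If Algorithm 2 accepts $B$, then $F(B)\ge r$. Every part $P$ satisfies
$$|P|\ge Km/4,\qquad F(P)\le2r,\qquad f(T)\le2r+2w|T|/\alpha\quad\text{for all }T\subseteq P. \tag{5}$$
There are at most $4K^3/m$ parts.

*Proof.* By Lemma 2(d), $F(B)=K^{-1}\sum_{u\in B}y_u$. If $B$ is accepted, this is at least $2r-|B|r/(Km)=3r/2$.

Otherwise $F(P)\le F(B)\le2r$. Since $\sum_u\tilde y_u\le2Kr=2mw$, at most $m$ members of $B$ have $\tilde y_u>2w$. So $|P|\ge Km/2-m\ge Km/4$. For $T\subseteq P$, apply Lemma 2(b) with $W=V$ and $W_u=V^{<u}$, and take expectations. This gives
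$$f(T)\le F(B)+\alpha^{-1}\sum_{u\in T}y_u\le2r+2w|T|/\alpha.$$
The bound on the number of parts follows because they are disjoint and $|U_r|\le K^4$. ∎

We now treat the two cases $|A|=Km$ and $|A|<Km$. Put $\beta=\alpha^2/10$.

**Lemma 5.** Let $A$ be full. If $A$ has no witness, or its witness $B$ satisfies $F(B)\ge r$, then $A$ is $\beta$-valid.

*Proof.* By Lemma 2(e), it suffices to show that $F(A)\ge\alpha r/4$. If there is a witness, this follows from the monotonicity of $F$.

Suppose there is no witness, and put $a_j=|A\cap P_j|$. Then $a_j\le m$ and $\sum_ja_j\ge Km/2$. All these bundles are active, so $m\le K^2$ and each of them has $v_u>w$.

Let $Y_j=A\cap W_j$. The set $\bigcup_jY_j$ can be obtained from a $(1/K)$-sample of $A$ by deleting bundles. Hence
$$F(A)\ge\sum_j\mathbb Ef(Y_j\mid Y_1\cup\dots\cup Y_{j-1}).$$
Condition on a nonempty value of $Y_j$, and let $u$ be its first member. The sets $W_1,\dots,W_{j-1}$ are independent of $Y_j$. By monotonicity and (3), the conditional expectation of the $j$th term is at least $\alpha v_u\ge\alpha w$.

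The function $a\mapsto1-(1-1/K)^a$ is concave and vanishes at $0$. It is at least $1/2$ at $a=m$, because $m\ge K$. Therefore
$$\Pr[Y_j\ne\emptyset]=\frac m{K^2}\Big(1-\big(1-\tfrac1K\big)^{a_j}\Big)\ge\frac m{K^2}\cdot\frac{a_j}{2m}=\frac{a_j}{2K^2}.$$
Summing over $j$ gives
$$F(A)\ge\alpha\cdot\frac{Kr}m\cdot\frac{Km}{4K^2}=\frac{\alpha r}4.\qquad∎$$

**Lemma 6.** If $A$ is not full, then $A$ is $\beta$-valid.

*Proof.* Let $T\subseteq S\setminus A$. Since $A$ is not full, it contains $S\cap R$, so $T$ lies in the parts.

If $m>K^2$, there are at most $4K$ parts. Then (5) and Lemma 2(a) give $f(T)\le\alpha^{-1}(8Kr+2w|T|/\alpha)$, which suffices.

Now let $m\le K^2$ and $W=\bigcup_jW_j$. By Lemmas 2(a) and 4,
$$\mathbb Ef(W)\le\frac1\alpha\cdot\frac{4K^3}m\cdot\frac m{K^2}\cdot2r=\frac{8Kr}\alpha.$$
Let $T_0$ be the set of inactive members of $T$. Their scores are at most $2w$. Taking expectations in Lemma 2(b) gives
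$$f(T_0)\le(8Kr+2w|T_0|)/\alpha.$$

An active bundle of $S$ is omitted only if its part has contributed $m$ bundles to $A$. Since $|A|<Km$, there are fewer than $K$ such parts. Apply (5) to each of them, and combine the bounds by Lemma 2(a):
$$f(T)\le\frac1\alpha\Big(\frac{8Kr}\alpha+2Kr+\frac{2w|T|}\alpha\Big)\le\frac{10}{\alpha^2}(Kr+w|T|).\qquad∎$$

**Theorem 1.** Let $g$ be $\alpha$-weakly submodular, and let
$$\gamma=\frac{\alpha^5}{8400\,N^{1/4}\log N}.$$

(a) A deterministic encoder produces a summary with $O(\log(2k)\log^3N)$ bits per element that is $\gamma$-good for every cost function.

(b) Given independent samples from any distribution of costs, a summary of the same size can be computed in time polynomial in $N$, $1/\alpha$ and $1/\varepsilon$. With probability at least $1-1/N$, it is $\gamma$-good for all costs outside a set of probability at most $\varepsilon$.

In both cases the decoder runs in polynomial time.

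*Proof.* (a) Use exact expectations, and apply Algorithm 2 for as long as some admissible $B$ creates a new part. Each new part shrinks $R$, so the process ends. At that point every possible witness is accepted. By Lemmas 4–6, all shortlists are $\beta$-valid. Lemma 3, with $\beta=\alpha^2/10$ and $K\le2N^{1/4}$, gives the ratio.

(b) Start with no parts and proceed in rounds. In each round, draw $\lceil3\Lambda/\varepsilon\rceil$ fresh costs and compute all their shortlists $A_{r,m}$. Apply Algorithm 2 to the witnesses. As soon as a part is created, begin a new round. If none is created, stop. There are at most $N\Lambda^2$ triples $(u,r,m)$ with $u\in U_r$, so there are at most $2N^2$ rounds.

The required expectations concern random variables with values in $[0,r/\alpha]$, and the tolerances are at least $r/N$. By Hoeffding's inequality, polynomially many samples make all estimates accurate to half their tolerance, except with probability $1/(2N)$. Adding half the tolerance then puts them in the required intervals. We abort if the bound on the number of rounds is exceeded.

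Call a cost *bad* for the current summary if one of its witnesses has $F(B)<r$. By Lemma 4, drawing a bad cost forces another round. If the bad costs have probability more than $\varepsilon$, a round misses them with probability at most $\mathrm e^{-3\Lambda}\le N^{-4}$. So, except with probability $1/(2N)+2/N^2\le1/N$, the bad costs of the final summary have probability at most $\varepsilon$. Lemmas 3, 5 and 6 apply to every other cost. ∎

### 3.3. Streaming algorithm for $\alpha G-C$

Now the elements arrive one at a time, in an arbitrary fixed order, and $U$ is ordered accordingly. The encoder may evaluate $g$ at vectors of the box that are supported on the stored elements and the current one. It writes the label of each element on arrival and never reads it again.

Let $K$ be any power of two with $(N\Lambda)^{1/3}\le K\le\sqrt N$.

> **Algorithm 3: One-pass encoder**
>
> All sets $W_r$ are initially empty. For each bundle $u$ of the arriving element:
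>
> 1. Write $\hat f(u)$.
> 2. For each scale $r$ with $u\in U_r$, compute $f(u\mid W_r)$. For each $m\in\mathcal M$, write one bit, declaring $u$ *active* for $(r,m)$ if $f(u\mid W_r)>Kr/m$.
> 3. For each such scale $r$, add $u$ to $W_r$ independently with probability $1-(1-K^{-2})^{4\Lambda}$.

The shortlist of $S\subseteq U_r$ consists of its first $Km$ active members, or all of them if there are fewer. Put $\mu=4N\Lambda/K^2$, so that $4\Lambda\le\mu\le4K$.

**Lemma 7.** With probability at least $1-1/N$, we have $\sum_r|W_r|\le6\Lambda\mu$, and all shortlists of all sets $S$ are $(\alpha^3/24)$-valid.

*Proof.* We have $\mathbb E|W_r|\le\mu$ and $\mathbb E\sum_r|W_r|\le\Lambda\mu$. By Chernoff's bound, a sum $Y$ of independent indicators satisfies $\Pr[Y\ge t]\le2^{-t}$ when $t\ge6\mathbb EY$. Hence, except with probability $(N\Lambda+1)N^{-24}$, every $W_r$ has at most $6\mu\le24K$ members and the total is at most $6\Lambda\mu$.

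Let $V$ be a fresh $K^{-2}$-sample of $U_r$. Call a triple $(u,r,m)$ with $u\in U_r$ *weak* if
$$\Pr[f(u\mid V^{<u})>\alpha w]<1/2.$$
The final set $W_r$ is distributed as the union of $4\Lambda$ independent copies $V_i$ of $V$. If $u$ is active, then (3) gives $f(u\mid V_i^{<u})>\alpha w$ for every $i$. So a weak triple is active with probability at most $N^{-4}$. There are at most $N^2$ triples. Altogether, with probability at least $1-1/N$, the size bounds hold and no weak triple is active. Assume this event.

If a shortlist $A$ is full, then $A\cap V$ is a $K^{-2}$-sample of $A$. By monotonicity, Lemma 2(d) and (3),
$$F(A)\ge\mathbb Ef(A\cap V)\ge\frac\alpha{K^2}\sum_{u\in A}\mathbb Ef(u\mid V^{<u})\ge\frac\alpha{K^2}\cdot Km\cdot\frac{\alpha w}2=\frac{\alpha^2r}2.$$
By Lemma 2(e), a uniform $m$-subset of $A$ has expected value at least $\alpha^3r/4$.

If $A$ is not full, then every member of a set $T\subseteq S\setminus A$ satisfies $f(u\mid W_r^{<u})\le w$. Lemma 2(a) and (b) give $f(T)\le(24Kr+w|T|)/\alpha$. ∎

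**Theorem 2.** Algorithm 3 makes one pass and $O(\log(2k)\log N)$ value queries per element. It writes $O(\log(2k)\log^2N)$ bits per element. With probability at least $1-1/N$, it stores $O(N\log^2N/K^2)$ elements, and its summary is $\gamma$-good for every cost function, where
$$\gamma=\Omega\Big(\frac{\alpha^7}{K\log N}\Big).$$

*Proof.* An element has $O(\log(2k))$ bundles, and each bundle belongs to at most $\Lambda$ sets $U_r$. This gives the query and bit counts. The rest follows from Lemmas 3 and 7. ∎

Aborting when the memory bound is exceeded makes that bound hold always. Up to logarithmic factors, the smallest allowed $K$ gives $\gamma=n^{-1/3}$ with $n^{1/3}$ stored elements. Larger values of $K$ give $\gamma=\sqrt{s/n}$ with $s$ stored elements.

### 3.4. Optimality of the ratios

The lower bounds hold already for $\boldsymbol b=\boldsymbol 1$, $\alpha=1$ and integer-valued gains. We therefore identify vectors with subsets of $E$. The letters $m$ and $r$ now denote parameters of the hard instances. Both proofs hide a good team $T$ inside a set $S$ of cheap candidates.

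**Lemma 8.** Let $T\subseteq S\subseteq E$ with $|T|=m\le k$. Let $g$ be monotone, normalized and submodular, with
$$g(T)=g(E)=m,\qquad g(S\setminus T)\le r,\qquad g(e)\le a\quad\text{for all }e\in E.$$
Let $c(e)=8a/m$ on $S$ and $c(e)=a$ elsewhere. Suppose that $\gamma m>r+8a$. If a random set $X$ satisfies (2) for an optimal solution $\boldsymbol z$, then
$$\mathbb E|X\cap T|>\frac8m\,\mathbb E|X\cap S|. \tag{6}$$

*Proof.* Since $c(T)=8a$, an optimal solution $Z$ has $g(Z)-c(Z)\ge m-8a$. As $g(Z)\le m$, it follows that $c(Z)\le8a$. Thus
$$\gamma g(Z)-c(Z)=\gamma\big(g(Z)-c(Z)\big)-(1-\gamma)c(Z)\ge\gamma m-8a>r.$$
On the other hand, submodularity and monotonicity give
$$g(X)-c(X)\le r+a|X\cap T|-\frac{8a}m|X\cap S|.$$
Take expectations and compare. ∎

We will use (6) through the following consequence of Markov's inequality.

> (∗) Fix $S$ and the distribution of $X$. If $T\subseteq S$ is then drawn so as to contain each member of $S$ with probability $1/m$, the probability that $T$ satisfies (6) is at most $1/8$.

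We first consider summaries of at most $L$ bits. Let $n\ge2$, and put
$$m=\min\{k,\lfloor(n/2)^{1/4}\rfloor\},\qquad M=2L+4,\qquad D=\lceil\log(nM)\rceil+12.$$
Arrange $2m^4$ elements in $m$ rows. Each row consists of $m^2$ *groups*, and each group consists of $m$ pairs of elements. The remaining elements will have no effect on the gain.

For each $i\in[M]$, choose one group from every row, and then one element from every pair in the chosen groups. Let $\Gamma_i$ be the set of the $m$ chosen groups, and let $S_i$ be the set of the $m^2$ chosen elements. Write $\Gamma(J)=\bigcup_{i\in J}\Gamma_i$.

**Lemma 9.** The choices can be made so that:

(i) $|\Gamma(J)|\ge(m-D)|J|$ whenever $|J|\le2m$;

(ii) every set of $D$ elements lies in fewer than $D$ of the sets $S_i$.

*Proof.* Make all choices uniformly and independently. Fix $J$ with $1\le|J|=j\le2m$, and expose its $mj$ choices of groups one at a time. Each choice repeats an earlier group with conditional probability at most $j/m^2\le2/m$. So (i) fails for $J$ with probability at most
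$$\binom{mj}{Dj}\Big(\frac2m\Big)^{Dj}\le\Big(\frac6D\Big)^{Dj}\le2^{-Dj}.$$
Hence (i) fails with probability at most $\sum_{j\ge1}(M2^{-D})^j<1/2$.

A given set of $D$ elements lies in a given $S_i$ with probability at most $2^{-D}$. So (ii) fails with probability at most $n^DM^D2^{-D^2}<1/2$. ∎

Fix such choices. The next lemma hides an arbitrary team in every $S_i$ simultaneously. Its second step is a polymatroid version of the truncated construction of Balcan and Harvey [10].

**Lemma 10.** For each $i$, let $T_i\subseteq S_i$ contain exactly one element from each group in $\Gamma_i$. Then there is a monotone normalized submodular function $g$ such that, for all $i$ and $e$,
$$g(T_i)=g(E)=m,\qquad g(S_i\setminus T_i)\le3D^3,\qquad g(e)\le2D.$$

*Proof.* Put $A_i=S_i\setminus T_i$ and $A(J)=\bigcup_{i\in J}A_i$.

*Step 1: a function on each group.* Let $\nu(X)=|\{i:X\subseteq A_i\}|$. Each indicator $\mathbf 1[X\subseteq A_i]$ is nonincreasing and supermodular in $X$, so the same holds for $\nu$. By Lemma 9(ii), $\nu(X)<D$ when $|X|\ge D$. For a subset $X$ of a group $G$, define
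$$h_G(X)=\begin{cases}2D|X|,&|X|<D,\\2D^2-\nu(X),&|X|\ge D.\end{cases}$$
This function is monotone and at most $2D^2$.

To prove submodularity, take distinct $e,e'\in G\setminus X$. We check that
$$h_G(X+e)+h_G(X+e')\ge h_G(X)+h_G(X+e+e').$$

- If $|X|\le D-2$, the left side is $4D(|X|+1)$, and the right side is at most this.
- If $|X|=D-1$, the left side is at least $4D^2-2D$, and the right side is at most this.
- If $|X|\ge D$, the inequality is the supermodularity of $\nu$.

For $G\in\Gamma_i$ and $e\in T_i\cap G$, we have
$$h_G(e\mid A_i\cap G)\ge1. \tag{7}$$
Indeed, if $|A_i\cap G|<D$, the increment is at least $D$. Otherwise adding $e$ removes the index $i$ from the count $\nu$.

Let $h(X)=\sum_Gh_G(X\cap G)$. This function is monotone and submodular, and $h(e)\le2D$ for all $e$.

*Step 2: lowering the values of the sets $A_i$.* Define
$$\Phi(X,J)=h(X\cup A(J))-\sum_{i\in J}\big(h(A_i)-3D^3\big),\qquad g(X)=\min\Big\{m,\min_{|J|\le m}\Phi(X,J)\Big\}.$$
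A group used by $d\ge1$ indices of $J$ contributes at most $2D^2(d-1)$ to $\sum_{i\in J}h(A_i)-h(A(J))$. When $|J|\le2m$, Lemma 9(i) bounds the sum of the numbers $d-1$ by $D|J|$. Therefore
$$\Phi(X,J)\ge\Phi(\emptyset,J)\ge D^3|J|\qquad(|J|\le2m). \tag{8}$$
In particular $g(\emptyset)=0$. Clearly $g$ is monotone. Taking $J=\emptyset$ gives $g(e)\le2D$, and taking $J=\{i\}$ gives $g(A_i)\le3D^3$.

*Step 3: submodularity of $g$.* Let $X,X'\subseteq E$. If $g(X)=m$, then $g(X\cup X')=m$ and $g(X\cap X')\le g(X')$, so the submodular inequality holds. The case $g(X')=m$ is symmetric.

Otherwise let $J$ and $J'$ attain the minima for $X$ and $X'$. Since $h$ is monotone and submodular,
$$\Phi(X,J)+\Phi(X',J')\ge\Phi(X\cup X',J\cup J')+\Phi(X\cap X',J\cap J').$$
The last term is at least $g(X\cap X')$. If $|J\cup J'|\le m$, the first term on the right is at least $g(X\cup X')$ by definition. If $|J\cup J'|>m$, it exceeds $m\ge g(X\cup X')$ by (8).

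*Step 4: the value of $T_i$.* Let $|J|\le m$ and $J'=J\setminus\{i\}$. In a group $G\in\Gamma_i\setminus\Gamma(J')$, the set $A(J)\cap G$ is either empty or equal to $A_i\cap G$. By (7), (8) and submodularity,
$$\Phi(T_i,J)=\Phi(\emptyset,J)+h(T_i\mid A(J))\ge D^3|J|+|\Gamma_i\setminus\Gamma(J')|.$$
If $J'=\emptyset$, the last term equals $m$. Otherwise Lemma 9(i) gives
$$|\Gamma_i\setminus\Gamma(J')|=|\Gamma(J'\cup\{i\})|-|\Gamma(J')|\ge m-D(|J'|+1)\ge m-2D|J|.$$
In both cases $\Phi(T_i,J)\ge m$. Hence $g(T_i)=g(E)=m$. ∎

**Theorem 3.** Suppose that a scheme for monotone submodular gains has ratio $(\gamma,1)$ and uses summaries of at most $L$ bits. Then, whatever its running time,
$$\gamma\le\frac{4D^3}m=O\Big(\frac{\log^3(nL)}{\min\{k,n^{1/4}\}}\Big).$$

*Proof.* Suppose that $\gamma m>4D^3$. With $r=3D^3$ and $a=2D$, we then have $\gamma m>r+8a$. Let $c_i$ be the cost that Lemma 8 associates with $S_i$. It does not depend on any $T_j$.

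Choose $T_1,\dots,T_M$ independently and uniformly among the sets allowed in Lemma 10. Each member of $S_i$ lies in $T_i$ with probability $1/m$. Fix a string $\sigma$ of at most $L$ bits. Say that $\sigma$ *finds* $T_i$ if the decoder's output on $(\sigma,c_i)$ satisfies (6) for $S_i$ and $T_i$.

These $M$ events are independent, and each has probability at most $1/8$ by (∗). So $\sigma$ finds at least $M/2$ of the teams with probability at most
$$2^M8^{-M/2}=2^{-L-2}.$$
There are fewer than $2^{L+1}$ strings. Hence the teams can be chosen so that every string finds fewer than half of them.

Let $g$ be the gain that Lemma 10 provides for these teams. By Lemma 8, every string is $\gamma$-good for fewer than half of the costs $c_1,\dots,c_M$. Averaging over the encoder's coins, some $c_i$ is served with probability below $1/2$. This is a contradiction. ∎

The proof applies even if the encoder knows that the cost is uniform on $c_1,\dots,c_M$. So Theorem 1(b) is also optimal up to logarithmic factors.

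We turn to encoders with few queries. The hidden-set function below is the one used in [8, 9].

**Theorem 4.** Suppose that a scheme for monotone submodular gains has ratio $(\gamma,1)$, and that its encoder makes at most $Q\ge1$ value queries, each on at most $s\ge1$ elements. Then, whatever the size of the summary,
$$\gamma\le\frac{\lceil\log Q\rceil+14}m,\qquad m=\min\Big\{k,\max\big\{\lfloor n^{1/3}\rfloor,\lfloor\sqrt{n/s}\rfloor\big\}\Big\}.$$

*Proof.* The choice of $m$ gives $m^2\min\{m,s\}\le n$. Put $r=\lceil\log Q\rceil+6$, and suppose that $\gamma m>r+8$. Let $S$ be a uniform $m^2$-subset of $E$, let $T$ be a uniform $m$-subset of $S$, and put $A=S\setminus T$. Define
$$g_0(X)=\min\{m,|X|\},\qquad g(X)=\min\big\{m,\ |X\setminus A|+\min\{r,|X\cap A|\}\big\}.$$
Both functions are monotone and submodular. The function $g$ satisfies the hypotheses of Lemma 8 with $a=1$.

Fix the encoder's coins and run it on $g_0$. Its queries and its summary $\sigma_0$ do not depend on $S$ or $T$. For each query $X$, fix $X'\subseteq X$ with $|X'|=\min\{m,|X|\}$. If $|X'\cap S|\le r$, then
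$$g_0(X)\ge g(X)\ge g(X')=|X'|=g_0(X).$$
Moreover,
$$\Pr[|X'\cap S|\ge r]\le\binom{|X'|}r\Big(\frac{m^2}n\Big)^r\le\frac1{r!}\le\frac1{32Q}.$$
So with probability at least $31/32$, the encoder also outputs $\sigma_0$ on $g$.

The cost in Lemma 8 depends only on $S$. By Lemma 8 and (∗), the string $\sigma_0$ is $\gamma$-good for this cost with probability at most $1/8$. The scheme therefore succeeds with probability at most $1/32+1/8$, on average over $S$, $T$ and its coins. Some fixed instance then violates Definition 2. ∎

Taking $s=n$ gives the second row of the table in Section 1. A streaming encoder with $s$ stored elements queries at most $s+1$ elements at a time, which gives the third row.

## 4. Conclusions

We determined, up to logarithmic factors, how well gain and cost can be balanced on the integer lattice when only a summary of the gain remains by the time the costs are known. Polynomial-size summaries achieve $\gamma=1/\min\{k,n^{1/4}\}$ and no more. Short individual labels already attain this ratio, and they can be computed efficiently from sample costs. With polynomially many value queries and no information about the costs, the optimal ratio is $1/\min\{k,n^{1/3}\}$, and one pass suffices. In both settings the exponent is strictly smaller than the one needed to estimate the gain. The results hold for lattice submodular gains and for $\alpha$-weakly submodular gains with any fixed $\alpha$.

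Our decoder is randomized, and its guarantee holds in expectation. We leave open the optimal ratio for deterministic decoders, the exact logarithmic factors, and the best dependence on $\alpha$.
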